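# Joint estimation of a probability density and its support: minimax rates for a boundary of unknown sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moriyama (2017) estimates a density together with its endpoints. He obtains the rate $n^{-1/2}$ for the endpoints, provided that the sample extremes already converge faster. We remove this condition. Near the boundary, the density may be an unknown power $\alpha-1\ge0$ of the depth times an unknown $\beta$-smooth function. We construct an explicit estimator which attains the minimax rate for the endpoints for every $\alpha$ and $\beta$. The accompanying density and distribution estimators keep the usual known-support rates.

We then determine the exact minimax rate, including logarithms, for a boundary of smoothness $\gamma>1$ in any dimension. If $\alpha>2$ and $\gamma<\beta+1$, this rate is faster by a power of $n$ than those of Härdle, Park & Tsybakov (1995) and Hall, Nussbaum & Stern (1997). The gain comes from estimating finer details of the boundary from observations lying deeper in the support.

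## 1 Introduction

A density estimate should show both where a distribution lives and how its mass is spread there. These questions are linked, because ordinary smoothers fail near the edge of the support.

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$ and a density $f$ supported on $[l_0,u_0]$. If $f(u_0-)>0$, the mean of a symmetric kernel estimator at $u_0$ tends to $f(u_0-)/2$. Many corrections exist for a known support (Jones (1993)). For an unknown support, Hall & Park (2002) use the sample extremes. Cattaneo, Jansson & Ma (2020) give an estimator which adjusts to the boundary automatically, and Bertin, Klutchnikoff & Ouimet (2023) plug in an estimate of a convex support.

Moriyama (2017) obtains the endpoints and the density from one estimating equation. His Theorem 1 requires regularity of the correction method and
$$\sqrt n\,(X_{(1)}-l_0)\xrightarrow{p}0,\qquad \sqrt n\,(X_{(n)}-u_0)\xrightarrow{p}0. \tag{1}$$
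It states that the endpoint errors are $O_P(n^{-1/2})$. It also states that the distribution and density estimators with bandwidth $h$ keep their known-support biases and have stochastic errors $O_P(n^{-1/2})$ and $O_P((nh)^{-1/2})$.

Condition (1) excludes the cases in which the support is hard to find. Suppose that near $u_0$
$$f(x)=(u_0-x)_+^{\alpha-1}g(x),\qquad g(u_0)>0, \tag{2}$$
where $\alpha\ge1$ and $s_+^0=1\{s>0\}$. The sample maximum then has rate $n^{-1/\alpha}$, so (1) requires $\alpha<2$. The Beta(3,3) density in Moriyama's simulations, for example, is not covered.

We give a joint estimator for every unknown $\alpha\ge1$ and every smoothness $\beta$ of $g$, and show that its endpoint rate is optimal. Our main advance over the wider literature is the corresponding minimax rate for a curved boundary.

Section 2 reviews earlier boundary estimators. Section 3 introduces the joint estimator in one dimension and states its properties. Section 4 extends the support estimator to any dimension and gives matching lower bounds. All proofs are in Section 5.

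## 2 Boundary estimation methods

For $\alpha\ge2$, Hall (1982) improves on $X_{(n)}$ by using a growing number of order statistics; see also Wang, Peng, Qi & Xu (2019). At $\alpha=2$ the rate is $(n\log n)^{-1/2}$, as in the parametric model of Woodroofe (1972). For $\alpha>2$, the condition $g(x)=g(u_0)+O((u_0-x)^\beta)$ leads to the rate $n^{-(\beta+1)/(2\beta+\alpha)}$. If $g'(u_0)\neq0$, this condition allows only $\beta\le1$, however smooth $g$ is. Li, Peng & Xu (2011) and Cai, de Haan & Zhou (2013) remove the leading bias term.

Now let the endpoint be a $\gamma$-smooth function of $m$ further variables. Piecewise polynomial upper envelopes of the data have the rate
$$n^{-1/(\alpha+m/\gamma)};$$
see Härdle, Park & Tsybakov (1995), Hall & Van Keilegom (2009) and Jirak, Meister & Reiß (2014). This is optimal when only the order of decay of the density is specified.

Hall, Nussbaum & Stern (1997) apply an endpoint estimator to the data in a thin strip. They treat $m=1$ and allow $\alpha$ to vary along the curve. Balancing the errors of such a strip method gives, for $\alpha>2$, the rate $n^{-1/\kappa_0}$ with
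$$\kappa_0=2+\frac m\gamma+\frac{\alpha-2}{\beta+1}. \tag{3}$$
We regard this exponent as theirs. The strip method uses only the size of the remainder in the expansion of $g$ at the boundary. We will see that it is not optimal for a smooth $g$ when $\gamma<\beta+1$.

Several of our tools are borrowed. One-step corrections on split samples are classical (Bickel (1982)). Weights which cancel a smooth component in order to locate a singularity appear in Goldenshluger, Tsybakov & Zeevi (2006). Local moment matching is in the spirit of Hjort & Jones (1996). Lower bounds which alter the tail and repair the density further inside go back to Hall & Welsh (1984). To our knowledge, the use of a different depth for each scale of the boundary is new, in both the upper and the lower bound.

## 3 New joint estimator in one dimension

Fix a smoothness $\beta>0$, a bound $L\ge\alpha$ and an integer $k\ge\beta$. By linear independence, there are bounded functions $\psi,\xi$ supported on $[1,2]$, orthogonal to all polynomials of degree at most $k$, such that
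$$\int\frac{\psi(y)}y\,dy=\int\xi(y)\log y\,dy=1,\qquad \int\psi(y)\log y\,dy=\int\frac{\xi(y)}y\,dy=0. \tag{4}$$
If $(v,a)$ is close to $(u_0,\alpha)$ and $s=v-x$, then
$$f(x)s^{1-a}\approx g(x)\Big\{1+(\alpha-1)\frac{u_0-v}{s}+(\alpha-a)\log s\Big\}.$$
Thus $\psi$ extracts the error in $v$, and $\xi$ extracts the error in $a$.

Let $\eta>0$ be the small constant specified in (18), which does not depend on $\alpha$, and let $R=\lceil1/\eta\rceil+1$. Divide the sample into $R+2$ blocks of size $\lfloor n/(R+2)\rfloor$. We write $P_n$ for the empirical measure of the block in use.

On the first block, let $\bar u$ be the maximum, $b=1/\lceil n^{1/(4L)}\rceil$, and $\bar f(s)=b^{-1}P_n\{s\le\bar u-X\le s+b\}$. The pilot estimators are
$$\tilde\alpha=1+\log_2\frac{\bar f(2\sqrt b)}{\bar f(\sqrt b)},\qquad \tilde g(s)=\bar f(s+\sqrt b)\,(s+\sqrt b)^{1-\tilde\alpha}. \tag{5}$$
We round $\tilde\alpha$ to $2$ if $|\tilde\alpha-2|\le1/\log n$. Put $t_0=n^{-1/(2\beta+\tilde\alpha)}$ and $N=\lfloor\eta\log_2n\rfloor$. For current values $(v,a)$ and $s=v-x$, define
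$$\Psi_t=\frac{\psi(s/t)\,s^{1-a}}{(a-1)\tilde g(0)},\qquad \Xi=\frac{\xi(s/t_0)\,s^{1-a}}{t_0\,\tilde g(0)}, \tag{6}$$
$$\Psi=0\ \ (\tilde\alpha<2),\qquad \Psi=\frac1N\sum_{i=0}^{N-1}\Psi_{2^{-i}t_0}\ \ (\tilde\alpha=2),\qquad \Psi=\Psi_{t_0}\ \ (\tilde\alpha>2). \tag{7}$$
Table 1 gives the procedure. Any undefined quantity may be given an arbitrary value.

**Table 1. Steps of the estimator at the upper endpoint**

| Step | Operation |
|---|---|
| 1 | Compute (5) from the first block. |
| 2 | Let $v$ be the maximum of the second block, and let $a=\tilde\alpha$. |
| 3 | On each remaining block in turn, replace $(v,a)$ by $(v+P_n\Psi,\ a+P_n\Xi)$. |
| 4 | Put $\hat u=X_{(n)}$ if at least $3L\sqrt n$ observations exceed $X_{(n)}-n^{-1/4}$. Otherwise put $\hat u=\max(v,X_{(n)})$. |
| 5 | Put $\hat\alpha=1$ if $a\le1+1/\log n$. Otherwise put $\hat\alpha=a$. |

The same procedure applied to $-X_i$ gives a lower endpoint $\hat l$ and an exponent $\hat\alpha'$. Let
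$$\hat\omega(x)=(x-\hat l)_+^{\hat\alpha'-1}(\hat u-x)_+^{\hat\alpha-1}.$$
Cut $[\hat l,\hat u]$ into bins at those points of $h\mathbb Z$ which are at distance at least $h$ from both ends. On each bin $B$, put $\hat f=\hat\omega\hat p_B$, where the polynomial $\hat p_B$ has degree at most $q=\lceil\beta\rceil+\lceil L\rceil$ and solves
$$\int_B x^j\hat\omega(x)\hat p_B(x)\,dx=\frac1n\sum_{i=1}^nX_i^j\,1\{X_i\in B\},\qquad 0\le j\le q. \tag{8}$$
Put $\hat f=0$ outside $[\hat l,\hat u]$, and $\hat F(x)=\int_{-\infty}^x\hat f$.

### 3.1 Asymptotic properties

Let $\Sigma(\beta,L)$ be the following Hölder class. All derivatives of order $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and those of the highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**Assumption 1.** Formula (2) holds for $x\ge u_0-1/L$, where $1\le\alpha\le L$, $|u_0|\le L$, $g\in\Sigma(\beta,L)$, and $g\ge1/L$ on $[u_0-1/L,u_0]$.

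**Assumption 2.** The density $f(-x)$ satisfies Assumption 1 with some exponent $\alpha'$, and $f$ is $\beta$-Hölder on every compact subinterval of $(l_0,u_0)$.

Define
$$\epsilon_n=n^{-1/\alpha}\ \ (\alpha<2),\qquad (n\log n)^{-1/2}\ \ (\alpha=2),\qquad n^{-(\beta+1)/(2\beta+\alpha)}\ \ (\alpha>2). \tag{9}$$
Let $r_n(x)$ be the sum of $1\{\alpha<2\}\,\epsilon_n(\epsilon_n+|x-u_0|)^{\alpha-2}$ and the corresponding term at $l_0$. Let $F_n$ be the empirical distribution function.

**Theorem 1.**

(i) If (1) holds, then without any other assumption, $\hat l-l_0$ and $\hat u-u_0$ are $o_P(n^{-1/2})$.

(ii) Under Assumption 1, whether or not (1) holds,
$$\hat u=u_0+O_P(\epsilon_n),\qquad \hat\alpha=\alpha+O_P(n^{-\beta/(2\beta+\alpha)}). \tag{10}$$

(iii) Under Assumptions 1 and 2, let $h\to0$, $nh\to\infty$ and $\rho=h^\beta+(nh)^{-1/2}$. Then
$$\sup_x|\hat F(x)-F_n(x)|=O_P(h^{\beta+1})+o_P(n^{-1/2}), \tag{11}$$
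and, for every deterministic sequence $x_n\in\mathbb R$,
$$\hat f(x_n)=f(x_n)+O_P(\rho+r_n(x_n)),\qquad \int_{\mathbb R}(\hat f-f)^2=O_P(\rho^2). \tag{12}$$

*Proof.* Given in Section 5.

**Remark 1.** The rate (9) is minimax by Theorem 3. With $h=n^{-1/(2\beta+1)}$, the density has the usual rate $n^{-\beta/(2\beta+1)}$, and $\hat F$ is equivalent to $F_n$. The term $r_n$ is negligible at every fixed point other than the endpoints.

**Remark 2.** Moriyama's corollaries assume (1) and a continuously differentiable density on the support. These conditions force $f$ to be positive at both ends, which is the case $\alpha=\alpha'=\beta=1$ here. For Beta(3,3), the sample maximum has rate $n^{-1/3}$ and Hall's rate with $\beta=1$ is $n^{-2/5}$. Our rate is $n^{-(\beta+1)/(2\beta+3)}$ for any chosen $\beta$.

## 4 Extension to the multivariate case

### 4.1 Estimating a curved boundary

Let $(Z_i,X_i)$ be i.i.d. with density $f$ on $I\times\mathbb R$, where $I=[0,1]^m$. We estimate the upper boundary; a lower boundary is handled by reflection.

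**Assumption 3.** Let $1\le\alpha\le L$, $\beta>0$ and $\gamma>1$. There are $u_0\in\Sigma(\gamma,L)$ on $I$ and $g\in\Sigma(\beta,L)$ on $I\times\mathbb R$ such that
$$f(z,x)=(u_0(z)-x)_+^{\alpha-1}g(z,x)\quad\text{for }x\ge u_0(z)-1/L,$$
and $g(z,x)\ge1/L$ for $0\le u_0(z)-x\le1/L$.

Call this class $\mathcal F(\alpha,\beta,\gamma,L)$. We include $m=0$, which is Assumption 1, by omitting $z$ and setting $\gamma=\beta+1$. Define
$$\kappa=\begin{cases}\alpha+\dfrac m\gamma&(\alpha\le2),\\[2mm] 2+\dfrac m\gamma+\dfrac{\alpha-2}{\beta+1}&(\alpha>2,\ \gamma\ge\beta+1),\\[2mm] 2+\max\Big\{\dfrac{m+\alpha-2}{\beta+1},\ \dfrac{m+(\alpha-2)(\gamma-\beta)_+}{\gamma}\Big\}&(\alpha>2,\ \gamma<\beta+1).\end{cases} \tag{13}$$
We call the last line the *multiscale case*. It is *critical* if also $m=\beta(\alpha-2)$ and $\gamma\ge\beta$; then $\kappa=\alpha$. Let $\lambda=1/n$ for $m=0$ and $\lambda=(\log n)/n$ for $m\ge1$. The rate which extends (9) is
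$$\epsilon_n=\begin{cases}(\lambda/\log n)^{1/\kappa}&(\alpha=2),\\ n^{-1/\alpha}\log n&(\text{critical case}),\\ \lambda^{1/\kappa}&(\text{otherwise}).\end{cases} \tag{14}$$

The multiscale case arises as follows. A bump in the boundary of height $\epsilon$ and width $w$ changes the density at depth $t$ by a relative amount $\epsilon/t$. The factor $g$ can imitate this change only if $\epsilon/t\lesssim w^\beta$. Narrow bumps therefore remain visible at large depths, where there are more observations.

We now define the scales. Put $D=\lambda^{1/(\alpha+m/\gamma)}$. Put $\mu=1/n$ in the critical case and $\mu=\lambda$ otherwise. Let $h_0=\mu^{1/(2\beta+\alpha+m)}$ in the multiscale case and $h_0=\epsilon_n^{1/\gamma}$ otherwise. Let
$$t_0=(\mu h_0^{-m})^{1/(2\beta+\alpha)},\qquad h_j=2^{-j}h_0,\qquad t_j=\min\Big\{(\mu h_j^{-m-2\beta})^{1/\alpha},\frac1{4L}\Big\}\quad(j\ge1). \tag{15}$$
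Let $J$ be the least $j\ge0$ with $h_j^\gamma\le\epsilon_n$. In the multiscale case $t_0=h_0$, and in the other cases $J=0$. The estimator computes these quantities with $\tilde\alpha$ in place of $\alpha$. It modifies Steps 1–3 of Table 1 as follows, with $k\ge\max(\beta,\gamma)$.

*Step 1.* Partition $I$ into cubes of side $b=1/\lceil n^{1/(4m+4L)}\rceil$. Let $Q(z)$ be the cube containing $z$, and put
$$\bar u(z)=\max\{X_i:Z_i\in Q(z)\},\qquad \bar f(z,s)=b^{-m-1}P_n\{Z\in Q(z),\ s\le\bar u(z)-X\le s+b\}.$$
Use (5) to obtain $\tilde\alpha$ from $\bar f(0,\cdot)$ and $\tilde g(z,\cdot)$ from $\bar f(z,\cdot)$. Round $\tilde\alpha$ to $2$ or $2+m/\beta$ if it is within $1/\log n$ of that value.

*Step 2.* Partition $I$ into cubes of side $1/\lceil D^{-1/\gamma}\rceil$. On each cube, let $v$ be a polynomial of degree at most $k$ with the smallest integral among those lying above the second-block observations in that cube. Put $a=\tilde\alpha$.

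*Step 3.* Let $K$ be a bounded kernel on $[0,1]^m$ with integral one and vanishing moments of orders $1,\dots,k$. For a grid point $z_0\in\{0,1/n,\dots,1\}^m$, put $K_j(z)=h_j^{-m}K(\sigma(z-z_0)/h_j)$. The diagonal sign matrix $\sigma$ is chosen so that the window $z_0+h_0\sigma[0,1]^m$ lies in $I$.

In (6), take $s=v(z)-x$, replace $\tilde g(0)$ by $\tilde g(z_0,0)$, and multiply by $K_0(z)$. Define $\Psi$ by (7). In the multiscale case, add $\sum_{j=1}^J\Phi_j$ to $\Psi$, where
$$\Phi_j=\{K_j(z)-K_{j-1}(z)\}\,\frac{1\{t_j\le s'\le2t_j\}}{t_j}\,\frac{s'\,s^{1-a}}{(a-1)\tilde g(z_0,s')}. \tag{16}$$
Here $s'=T(z)-x$, and $T$ is the least squares affine approximation of $v$ on the window. The updates are
$$v^+(z_0)=\int K_Jv+P_n\Psi,\qquad a^+=a+P_n\Xi, \tag{17}$$
where $\Xi$ is taken at $z_0=0$. Extend $v^+$ to $I$ by the nearest grid point. If $\tilde\alpha<2$, leave $v$ unchanged. Let $\hat v$ be the result of the $R$ rounds.

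### 4.2 Asymptotic properties

Write $\|\cdot\|$ for the supremum norm.

**Theorem 2.** For every $m\ge0$, the estimator $\hat v$, which does not use $\alpha$, satisfies
$$\|\hat v-u_0\|=O_P(\epsilon_n)\quad\text{uniformly over }\mathcal F(\alpha,\beta,\gamma,L).$$

**Theorem 3.** Let $m\ge0$ and $L\ge2\alpha$. There is $c>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\check u}\ \sup_{f\in\mathcal F(\alpha,\beta,\gamma,L)}P_f\big(\|\check u-u_0\|\ge c\,\epsilon_n\big)>0,$$
where the infimum is over all estimators, including those which use $\alpha$.

*Proofs.* Given in Section 5.

In the multiscale case, $\kappa$ is strictly smaller than both $\alpha+m/\gamma$ and $\kappa_0$. Table 2 gives examples, with the strip method credited with the full smoothness $\beta$.

**Table 2. Exponents of $1/n$ in the boundary rate**

| $(m,\alpha,\beta,\gamma)$ | Envelope | Strip, (3) | Minimax, (13) |
|---|---|---|---|
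| $(1,3,2,2)$ | $2/7$ | $6/17$ | $3/8$ |
| $(2,3,3,2)$ | $1/4$ | $4/13$ | $1/3$ |
| $(2,3,2,2)$, critical | $1/4$ | $3/10$ | $1/3$ |
| $(3,3,1,3/2)$ | $1/5$ | $2/9$ | $3/13$ |

**Remark 3.** Hall & Van Keilegom (2009) note, for $\gamma=2$, that the regression exponent $\gamma/(2\gamma+m)$ can be reached when the law of the depth is known. By (13), for $m\ge1$ and $\alpha>2$ it can be reached with unknown $g$ and $\alpha$ exactly when $\beta\ge\gamma$ and $m(\beta+1)\ge\gamma(m+\alpha-2)$.

Our estimator uses $\beta$ and $\gamma$. The next result shows that some such knowledge is necessary.

**Corollary 1.** Let $m\ge1$, $\alpha>2$, $L\ge2\alpha$, $\beta'\ge\beta$ and $\gamma'\ge\gamma$, and compute $\kappa$ at $(\beta,\gamma)$. No estimator has error $o_P(n^{-1/\kappa})$ uniformly over $\mathcal F(\alpha,\beta',\gamma,L)\cup\mathcal F(\alpha,\beta,\gamma',L)$.

For $m=1$ and $\alpha=4$, the smoothness pairs $(2,2)$ and $(1,4)$ have minimax exponents $1/3$ and $4/13$. No single estimator has an exponent above $2/7$ on both.

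**Remark 4.** The multivariate results concern the boundary only, and they require $\alpha$ to be constant along it. The constants may depend on $\alpha$. The number of blocks can be large, and we make no claim about small samples.

## References

Bertin, K., Klutchnikoff, N. & Ouimet, F. (2023). A new adaptive local polynomial density estimation procedure on complicated domains. arXiv:2308.01156.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* 10, 647–671.

Cai, J.-J., de Haan, L. & Zhou, C. (2013). Bias correction in extreme value statistics with index around zero. *Extremes* 16, 173–201.

Cattaneo, M. D., Jansson, M. & Ma, X. (2020). Simple local polynomial density estimators. *J. Amer. Statist. Assoc.* 115, 1449–1455.

Goldenshluger, A., Tsybakov, A. & Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* 34, 350–372.

Hall, P. (1982). On estimating the endpoint of a distribution. *Ann. Statist.* 10, 556–568.

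Hall, P., Nussbaum, M. & Stern, S. E. (1997). On the estimation of a support curve of indeterminate sharpness. *J. Multivariate Anal.* 62, 204–232.

Hall, P. & Park, B. U. (2002). New methods for bias correction at endpoints and boundaries. *Ann. Statist.* 30, 1460–1479.

Hall, P. & Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* 15, 614–633.

Hall, P. & Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1079–1084.

Härdle, W., Park, B. U. & Tsybakov, A. B. (1995). Estimation of non-sharp support boundaries. *J. Multivariate Anal.* 55, 205–218.

Hjort, N. L. & Jones, M. C. (1996). Locally parametric nonparametric density estimation. *Ann. Statist.* 24, 1619–1647.

Jirak, M., Meister, A. & Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* 42, 1970–2002.

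Jones, M. C. (1993). Simple boundary correction for kernel density estimation. *Statist. Comput.* 3, 135–146.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.* 11, 649–660.

Li, D., Peng, L. & Xu, X. (2011). Bias reduction for endpoint estimation. *Extremes* 14, 393–412.

Moriyama, T. (2017). A new method of joint nonparametric estimation of probability density and its support. arXiv:1704.08015.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wang, F., Peng, L., Qi, Y. & Xu, M. (2019). Maximum penalized likelihood estimation for the endpoint and exponent of a distribution. *Statist. Sinica* 29, 203–224.

Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.* 43, 113–122.

## 5 Appendices: Proofs

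We write $u=u_0$, $\epsilon=\epsilon_n$ and $P\Psi=\int\Psi f$, and take $n$ large. Unless stated otherwise, constants and probability statements are uniform over the class. "With high probability" means with probability tending to one.

### Proof of Theorem 2

**Choice of $\eta$.** From (13) and (14), $1/n\le\epsilon\le D\le\lambda^{1/(\alpha+m)}$. In the multiscale case, $h_0=t_0=\mu^{1/(2\beta+\alpha+m)}$. In the other cases, $h_0\le D^{1/\gamma}$ and
$$D^\alpha=\lambda D^{-m/\gamma}\le\lambda\epsilon^{-m/\gamma}=t_0^{2\beta+\alpha}\le\epsilon\log n.$$
Hence $h_0$, $t_0$ and $D/t_0$ are bounded by negative powers of $n$, with exponents bounded away from zero for $\alpha\in[1,L]$. We fix $\eta=\eta(m,\beta,\gamma,L)>0$ so that
$$D/t_0+(h_0+t_0)^{\beta\wedge1}+t_0^{(\gamma\wedge2)-1}+b^{(\beta\wedge1)/2}\log n=O(n^{-4\eta}). \tag{18}$$

**The pilots.** The supremum of $|P_n-P|$ over rectangles is $O_P(n^{-1/2})$, uniformly in $P$ (Kiefer (1961)). For each cube $Q$ of Step 1, the rectangle $Q\times[\min_Qu-2b,\min_Qu-b]$ has probability at least $cb^{m+\alpha}\ge c'n^{-1/4}$. So $\|\bar u-u\|\le Cb$ with high probability.

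Let $\sqrt b\le s\le3/(4L)$. The rectangle defining $\bar f(z,s)$ then lies at depth $s+O(b)$ and has probability at least $c'n^{-1/4}$. Therefore
$$\bar f(z,s)=s^{\alpha-1}g(z,u(z)-s)\{1+O_P(b^{(\beta\wedge1)/2})\}$$
uniformly in $z$ and $s$. By (5) and (18),
$$|\tilde\alpha-\alpha|+\sup_{z,\ 0\le s\le1/(2L)}|\tilde g(z,s)-g(z,u(z)-s)|=O_P(n^{-4\eta}). \tag{19}$$

With high probability, the rounded $\tilde\alpha$ thus falls in the same case of (13) and (14) as $\alpha$. The computed scales differ from the ideal ones by factors $1+o(1)$, and $J=O(\log n)$ differs by at most one. This affects only constants below, so we use the same notation for both.

**The envelope.** Divide each cube $Q$ of Step 2 into $N_0^m$ equal subcubes, where $N_0$ is a constant. Over each subcube, the layer $0<u(z)-x\le MD$ has probability at least $cM^\alpha\lambda$. There are $O(n)$ subcubes, and only one if $m=0$. For large $M$, all these layers therefore contain an observation with probability arbitrarily close to one.

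By Taylor's theorem, there is a polynomial $p_0$ with $u\le p_0\le u+CD$ on $Q$. It lies above the data. Let $p$ also lie above the data, with $\int_Qp\le\int_Qp_0$, and put $w=p-p_0$. Then $w\ge-(M+C)D$ at some point of every subcube. Markov's inequality for polynomials gives
$$w\ge-(M+C)D-C_1\|w\|/N_0\quad\text{on }Q.$$
Since $\int_Qw\le0$, equivalence of norms on polynomials gives
$$\|w\|\le\frac{C_2}{|Q|}\int_Q|w|\le2C_2\{(M+C)D+C_1\|w\|/N_0\}.$$
Here $C_1,C_2$ depend only on $k$ and $m$. Take $N_0\ge4C_1C_2$. All such $p$ then lie within $O(D)$ of $u$. Hence a minimizer exists, and the initial $v$ satisfies
$$\|v-u\|=O_P(D). \tag{20}$$
This proves the theorem for $\alpha<2$, where $D=\epsilon$.

**The mean of one update.** Condition on the earlier blocks, and put
$$\Delta=u-v,\qquad\delta=\alpha-a,\qquad\mathcal E=\|\Delta\|+t_0|\delta|.$$
Suppose that the left side of (19) is at most $n^{-3\eta}$ and that
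$$\mathcal E\le n^{-3\eta}t_0. \tag{21}$$
Statements about $\Psi$ below concern $\alpha\ge2$, and those about $\Xi$ concern all $\alpha\ge1$. On the supports of the weight functions, we have exactly
$$f\,s^{1-a}=g(z,x)\,(1+\Delta(z)/s)^{\alpha-1}s^\delta. \tag{22}$$

Let $s=ty$, where $1\le y\le2$ and $n^{-\eta}t_0\le t\le t_0$. Then $|\delta|\le\mathcal E/t\le n^{-2\eta}$. By (18) and (19), $t^\delta g(z,x)=\tilde g(z_0,0)+O(n^{-2\eta})$ on the window. Expanding $(1+\Delta/s)^{\alpha-1}y^\delta$ in (22), we get
$$f s^{1-a}=t^\delta g(z,v(z)-ty)+\tilde g(z_0,0)\Big\{\frac{(a-1)\Delta(z)}{ty}+\delta\log y\Big\}+O(n^{-2\eta}\mathcal E/t).$$
For each $z$, the first term is a polynomial in $y$ of degree at most $k$, up to $O(t^\beta)$. By (4),
$$P\Psi_t=\int K_0\Delta+O(t^{\beta+1}+n^{-2\eta}\mathcal E),\qquad t_0P\Xi=t_0\delta+O(t_0^{\beta+1}+n^{-2\eta}\mathcal E). \tag{23}$$

Next consider the multiscale case. Least squares projection onto affine functions is bounded in the supremum norm. So on the window, both $T$ and $v$ are within $C(t_0^{\gamma\wedge2}+\mathcal E)\le Cn^{-3\eta}t_0$ of the tangent plane of $u$ at $z_0$. In particular, $T$ has bounded slope and $|s-s'|\le Cn^{-3\eta}t_0$. For $t_j\le s'\le2t_j$, it follows that
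$$(s/s')^\delta=1+O(n^{-3\eta}\mathcal E/s'),\qquad (1+\Delta/s)^{\alpha-1}=1+(\alpha-1)\Delta/s'+O(n^{-3\eta}\mathcal E/s').$$
Also $s'^{\,\delta}g(z,x)=\tilde g(z_0,s')+O(n^{-2\eta})$. Thus (22) becomes
$$f s^{1-a}=s'^{\,\delta}g(z,T(z)-s')+\frac{(a-1)\tilde g(z_0,s')\Delta(z)}{s'}+O(n^{-2\eta}\mathcal E/s').$$
For fixed $s'$, the first term belongs to $\Sigma(\beta,C)$ as a function of $z$. Since $K_j-K_{j-1}$ annihilates polynomials of degree at most $k$,
$$P\Phi_j=\int(K_j-K_{j-1})\Delta+O(\nu_j+n^{-2\eta}\mathcal E),\qquad\nu_j=t_jh_j^\beta. \tag{24}$$

The main terms in (23) and (24) telescope to $\int K_J\Delta$. Moreover, $\int K_Ju=u(z_0)+O(\epsilon)$. In every case with $\alpha\ge2$, we obtain
$$\Big|\int K_Jv+P\Psi-u(z_0)\Big|\le C(\epsilon+\mathcal B+n^{-2\eta}\mathcal E\log n). \tag{25}$$
Here $\mathcal B=t_0^{\beta+1}/N$ for $\alpha=2$, $\mathcal B=\sum_{j=0}^J\nu_j$ in the multiscale case, and $\mathcal B=t_0^{\beta+1}$ otherwise.

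**Bias and variance.** The function $\Psi_t$ is bounded by $Ch_0^{-m}t^{1-\alpha}$, and its support has probability at most $Ch_0^mt^\alpha$. The same holds for $\Phi_j$ with $(h_j,t_j)$ in place of $(h_0,t)$. Put $V_j=h_j^{-m}t_j^{2-\alpha}$. We claim that there is $V$ with
$$P\Psi^2\le CV,\qquad\|\Psi\|\le CVn^\eta/t_0,\qquad\lambda V\le C\epsilon^2,\qquad\mathcal B\le C\epsilon. \tag{26}$$

If $\alpha=2$, the summands in (7) have essentially disjoint supports, and we take $V=h_0^{-m}/N$. The claim follows from $\lambda h_0^{-m}=t_0^{2\beta+2}=\epsilon^2\log n$.

If $\alpha>2$ and $\gamma\ge\beta+1$, we take $V=V_0$. Then $t_0^{\beta+1}=\epsilon$ and $\lambda V_0=\epsilon^2$.

In the multiscale case, $m\ge1$ and $\kappa\gamma<2\beta+\alpha+m$, so $J\ge1$ and $h_J\asymp\epsilon^{1/\gamma}$. Call $j$ *capped* if $t_j=1/(4L)$. The uncapped depths grow geometrically, so the corresponding supports have bounded overlap. For these indices, $\mu V_j=\nu_j^2$. For capped indices, $V_j\asymp h_j^{-m}$ grows geometrically, and we apply the triangle inequality in $L^2(P)$. The first two bounds in (26) therefore hold with
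$$V=\mu^{-1}\sum_{j=0}^J\nu_j^2+h_J^{-m}.$$
We have $\lambda h_J^{-m}\le C\epsilon^2$, because $\lambda\le\epsilon^\kappa$ and $\kappa\ge2+m/\gamma$. With $\theta=m-\beta(\alpha-2)$, formula (15) gives
$$\nu_j\le\nu_j^*:=(\mu h_j^{-\theta})^{1/\alpha}.$$

Suppose that the case is not critical, so $\mu=\lambda=\epsilon^\kappa$. By (13), $\kappa\ge(2\beta+\alpha+m)/(\beta+1)$ and $\kappa\ge\alpha+\theta/\gamma$. These inequalities give $\nu_0^*\le\epsilon$ and $\nu_J^*\le C\epsilon$. If $\theta\ne0$, summing the geometric sequence gives $\mathcal B\le C\epsilon$. If $\theta=0$, then $\gamma<\beta$ and $\kappa>\alpha$, so $\mathcal B\le C\epsilon^{\kappa/\alpha}\log n\le C\epsilon$. In either case, $\lambda V\le\mathcal B^2+C\epsilon^2\le C\epsilon^2$.

In the critical case, $\nu_j^*=n^{-1/\alpha}$ and $\lambda/\mu=\log n$. Hence $\mathcal B\le Cn^{-1/\alpha}\log n=C\epsilon$, and $(\lambda/\mu)\sum\nu_j^2\le C\epsilon^2$. This proves (26).

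By Bernstein's inequality and a union bound, with conditional probability at least $1-2(n+1)^m\exp(-Mn\lambda)$,
$$\max_{z_0}|(P_n-P)\Psi|\le C\big(\sqrt{M\lambda V}+M\lambda Vn^\eta/t_0\big)\le CM\epsilon\qquad(M\ge1).$$
The function $t_0\Xi$ obeys the same size bounds as $\Psi_{t_0}$. Therefore $t_0(P_n-P)\Xi=O_P(e_n)$, where
$$e_n=\sqrt{\lambda V_0}=t_0^{\beta+1}\sqrt{\lambda/\mu}.$$
For $\alpha\ge2$, the preceding calculations show that $e_n\le C\epsilon\sqrt{\log n}$.

**Iteration.** Extension from the grid adds an error $O(1/n)$. By (23), (25) and the deviation bounds, one round gives
$$\|\Delta^+\|\le n^{-\eta}\mathcal E+O_P(\epsilon),\qquad\mathcal E^+\le n^{-\eta}\mathcal E+O_P(\epsilon+e_n). \tag{27}$$
For $\alpha<2$, these inequalities also hold, by (20) and the bounds for $\Xi$.

By (18)–(20), condition (21) holds initially with high probability. It persists through the finitely many rounds, since $\epsilon+e_n=o(n^{-3\eta}t_0)$. After $R-1\ge1/\eta$ rounds, and hence also after $R$ rounds,
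$$\mathcal E=O_P(\epsilon+e_n). \tag{28}$$
For $\alpha\ge2$, the first inequality of (27) in the last round gives $\|\hat v-u\|=O_P(\epsilon)$. ∎

### Proof of Theorem 1

**Part (i).** Condition (1) gives $F(u-n^{-1/2})^n\to0$. By monotonicity, $\{1-F(u-s)\}/s^2\to\infty$ as $s\downarrow0$. The number of observations above $u-n^{-1/4}$, divided by $\sqrt n$, therefore tends to infinity in probability. So Step 4 chooses $\hat u=X_{(n)}$ with high probability. The lower endpoint is treated in the same way.

**Part (ii).** Put $t=n^{-1/(2\beta+\alpha)}$. For $m=0$, we have $\epsilon\le t^{\beta+1}=e_n$, so (28) gives $a-\alpha=O_P(t^\beta)$. With high probability, Step 5 gives $\hat\alpha=1$ if $\alpha=1$ and $\hat\alpha=a$ if $\alpha>1$.

Replacing $v$ by $\max(v,X_{(n)})$ cannot increase the error. If $\alpha<2$, then $X_{(n)}$ itself has rate $\epsilon$. If $\alpha\ge2$, put $y_n=\max(n^{-1/4},n^{-1/\alpha}\log n)$. With high probability $u-X_{(n)}\le y_n$, and the count in Step 4 is at most the number of observations above $u-2y_n$. This binomial variable has mean at most $nL(2y_n)^\alpha/\alpha\le2L\sqrt n$. By Chebyshev's inequality, Step 4 chooses $\max(v,X_{(n)})$ with high probability. Theorem 2 now gives (10).

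**Part (iii).** Put $\delta=\alpha-\hat\alpha$. By (ii), it suffices to work on the event where $|\hat u-u|\le M\epsilon$, $|\delta|\le Mt^\beta$, and $\delta=0$ if $\alpha=1$, with the corresponding conditions at $l_0$. Constants may now depend on $M$ and $f$.

Let $H=\max(h,\epsilon)$. We first show that
$$\epsilon H^{\alpha-2}+t^\beta H^{\alpha-1}\le2\rho,\qquad\int_{l_0-1}^{u+1}r_n^2\le C/n. \tag{29}$$
If $H\ge t$, then $H=h$, and both terms in the first inequality are at most $h^{\beta+\alpha-1}\le h^\beta$. If $H<t$, the second term is at most
$$t^{\beta+\alpha-1}\le t^{\beta+(\alpha-1)/2}=(nt)^{-1/2}\le(nh)^{-1/2}.$$
The same bound holds for the first term when $\alpha\ge2$. When $\alpha<2$, the first term is at most $(\epsilon/H)^{\alpha/2}H^{(\alpha-1)/2}=(nH)^{-1/2}$. The integral bound follows from $2\alpha-4\ge\alpha-3$ and $\epsilon^2\int_0^\infty(\epsilon+s)^{\alpha-3}ds\le C/n$ for $\alpha<2$.

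For a bin $B$, let $B^*$ be the union of the one or two cells of the grid $h\mathbb Z$ which cover it. We claim that some polynomial $p_B$ of degree at most $q$ satisfies
$$|f-\hat\omega p_B|\le C(\rho+r_n)\quad\text{on }B^*. \tag{30}$$
By symmetry, let $B$ meet the upper half of the support, or lie above it. Write
$$f=(u-x)_+^{\alpha-1}(x-\hat l)^{\hat\alpha'-1}G.$$
By Assumptions 1 and 2, $G$ has bounded $\beta$-Hölder norm on $B^*$, where $g$ supplies the extension past $u$. Its Taylor polynomial $G^\circ$ satisfies $|G-G^\circ|\le Ch^\beta$ there.

Suppose first that $B^*$ is at distance $s\ge C_0H$ from $u$, where $C_0$ is large. The ratio
$$S(x)=\frac{(u-x)^{\alpha-1}}{(\hat u-x)^{\hat\alpha-1}}=\Big(1+\frac{u-\hat u}{\hat u-x}\Big)^{\alpha-1}(\hat u-x)^\delta$$
is bounded on $B^*$, and $|S^{(j)}|\le C(\epsilon/s+t^\beta)s^{-j}$ for $j\ge1$. Let $S^\circ$ be its Taylor polynomial of degree $\lceil L\rceil-1$, and put $p_B=G^\circ S^\circ$. The error in (30) is at most
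$$Cs^{\alpha-1}\{h^\beta+(\epsilon/s+t^\beta)(h/s)^{\lceil L\rceil}\}\le C(h^\beta+\epsilon H^{\alpha-2}+t^\beta H^{\alpha-1}).$$

For the remaining bins, put $p_B=H^\delta G^\circ$. On bounded sets, $|y_+^{\alpha-1}-y_+^{\hat\alpha-1}|\le C|\delta|$. Taking $y=(\hat u-x)/H$, we bound the error by
$$C\{h^\beta+t^\beta H^{\alpha-1}+|(u-x)_+^{\alpha-1}-(\hat u-x)_+^{\alpha-1}|\}.$$
The last term is at most $C\epsilon(\epsilon+|u-x|)^{\alpha-2}$. This is at most $Cr_n(x)$ if $\alpha<2$, and at most $C\epsilon H^{\alpha-2}$ if $\alpha\ge2$. Together with (29), this proves (30).

For $x>\hat u$, we have $f(x)\le C\epsilon^{\alpha-1}1\{|x-u|\le M\epsilon\}$. Hence $|\hat f-f|\le C(\rho+r_n)$ outside $[\hat l,\hat u]$ as well.

It remains to control the sampling error. Let $x_B$ be the left end of $B^*$ and $\varphi_j=((x-x_B)/h)^j$. On the middle third of $B$, $\hat\omega\ge c\sup_B\hat\omega$. For every polynomial $w$ of degree at most $q$, equivalence of norms therefore gives
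$$ch\,\sup_B\hat\omega\,\sup_Bw^2\le\int_B\hat\omega w^2\le C\sup_B|w|\sum_{j=0}^q\Big|\int_B\hat\omega w\varphi_j\Big|. \tag{31}$$
Let $P_n$ now refer to the whole sample. The set $B^*\setminus B$ contains no observations, and $\hat\omega$ vanishes on it. By (8),
$$\int_B\hat\omega(\hat p_B-p_B)\varphi_j=(P_n-P)(\varphi_j1_{B^*})+\int_{B^*}(f-\hat\omega p_B)\varphi_j.$$
For the deterministic cell $I_i=[ih,(i+1)h)$, put $U_i=\sum_{j=0}^q|(P_n-P)\{(x/h-i)^j1_{I_i}\}|$. By (29), $\int_{B^*}r_n\le C\sqrt{h/n}$. Applying (30) and (31), we obtain
$$|\hat f(x)-f(x)|\le C\Big\{\rho+r_n(x)+h^{-1}\sum_{I_i\subset B^*}U_i\Big\},\qquad x\in B^*. \tag{32}$$

Since $f$ is bounded, $EU_i^2\le Ch/n$ and $EU_i^4\le C(h^2/n^2+h/n^3)$. Only $O(1/h)$ cells meet the support, and (32) involves only the cell containing $x$ and its neighbours. With (29), this proves (12). Summing the fourth moments also gives $\max_iU_i=o_P(n^{-1/2})$.

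Finally, (8) with $j=0$ shows that, almost surely, $\hat F=F_n$ at every $x_B$ and outside the union of the sets $B^*$. Hence
$$\sup_x|\hat F-F_n|\le\max_B\int_{B^*}|\hat f-f|+\sup_{|x-y|\le2h}|(F_n-F)(x)-(F_n-F)(y)|.$$
The first term is $O(h^{\beta+1})+o_P(n^{-1/2})$ by (32). The second is $o_P(n^{-1/2})$ by Donsker's theorem. This proves (11). ∎

### Proof of Theorem 3

We use the following form of Theorems 2.2 and 2.5 of Tsybakov (2009). Suppose that hypotheses $0,\dots,M$ have parameters at mutual distance at least $2d$. Suppose also that the Kullback–Leibler divergences of their sample laws from that of hypothesis $0$ are bounded by a constant if $M=1$, or by $(\log M)/10$ if $M\to\infty$. Then every estimator has error at least $d$ under some hypothesis, with probability bounded away from zero.

**Construction.** Put $s=1-x$ and $f_0=\alpha s_+^{\alpha-1}1\{x\ge0\}$. In this proof, the height $A$ and the scales $(h_j,t_j)$, $0\le j\le J$, are defined afresh. Outside the critical case, take $A=\epsilon$, $J=0$, and one applicable row of the following table.

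| Row | Case | $h_0$ | $t_0$ |
|---|---|---|---|
| (a) | $\alpha\le2$, or $\kappa=2+m/\gamma$ | $A^{1/\gamma}$ | $1$ |
| (b) | $\alpha>2$, $\gamma\ge\beta+1$ | $A^{1/\gamma}$ | $A^{1/(\beta+1)}$ |
| (c) | multiscale, first term in (13) maximal | $A^{1/(\beta+1)}$ | $A^{1/(\beta+1)}$ |
| (d) | multiscale, second term maximal, $\gamma>\beta$ | $A^{1/\gamma}$ | $A^{1-\beta/\gamma}$ |

In the critical case, take
$$A=n^{-1/\alpha},\qquad h_j=2^{-j}A^{1/(\beta+1)},\qquad t_j=Ah_j^{-\beta},$$
and let $J$ be the largest index with $h_J^\gamma\ge A$. Then $J\asymp\log n$. In all cases, $(J+1)A\asymp\epsilon$.

Let $\phi$ be smooth and supported in $(-1/2,1/2)^m$, with $0\le\phi\le\phi(0)=1$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For a centre $z_0$ and a small constant $c$, put $\phi_j(z)=\phi((z-z_0)/h_j)$ and
$$\Lambda=cA\sum_j\phi_j,\qquad W=\frac{cA}s\sum_j\phi_j\,\zeta(s/t_j),\qquad p=\alpha\,\frac{(s-\Lambda)_+^{\alpha-1}}{(1-W)^{\alpha-1}}\,1\{x\ge0\}.$$
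In row (a), take $W=0$ instead. The boundary of $p$ is $1-\Lambda$.

**Smoothness.** Since $\sum_jAh_j^{-\gamma}\le C$, we have $\Lambda\in\Sigma(\gamma,Cc)$. Outside row (a), $A=t_jw_j^\beta$ with $w_j=\min(h_j,t_j)$. Every derivative of order $i$ of the $j$th summand of $W$ is thus bounded by
$$Cc\,w_j^{\beta-i}\,(t_j/s)\,1\{s\ge t_j\}.$$
For $i<\beta$, these bounds sum to at most $Cc$, because $w_j$ decreases geometrically. For $i=\beta$, they do so because $t_j$ increases geometrically. If $\beta$ is not an integer and $i=\lfloor\beta\rfloor$, the increment of an $i$th derivative over a distance $y$ is at most
$$Cc\sum_j\min(w_j^{\beta-i},\,y\,w_j^{\beta-i-1})\le Cc\,y^{\beta-i}.$$
So $W$, and hence $(1-W)^{1-\alpha}-1$, belongs to $\Sigma(\beta,Cc)$.

**Divergence.** For $0<s\le1$, we have $0\le W\le\min(\Lambda/s,1/2)$. The ratio
$$\pi=\frac p{f_0}=\Big(1-\frac{\Lambda/s-W}{1-W}\Big)_+^{\alpha-1}$$
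therefore satisfies
$$0\le1-\pi\le C\min\Big\{1,\ \frac{cA}s\sum_j\phi_j1\{s\le2t_j\}\Big\}.$$
Put $\mathcal D=\int f_0(\pi\log\pi-\pi+1)\le\int f_0(1-\pi)^2$. Outside the critical case,
$$\mathcal D\le Ch_0^m\int_0^{2t_0}s^{\alpha-1}\min(1,cA/s)^2ds\le Ch_0^m\times\begin{cases}(cA)^\alpha&(\alpha<2),\\(cA)^2\log\{1/(cA)\}&(\alpha=2),\\(cA)^2t_0^{\alpha-2}&(\alpha>2).\end{cases}$$
By (13), (14) and the table, this is at most $Cc\lambda$. In the critical case, $h_j^mt_j^{\alpha-2}=A^{\alpha-2}$, so
$$\mathcal D\le Cc^2A^2\sum_{i\le j}h_j^mt_i^{\alpha-2}\le Cc^2A^2\sum_jh_j^mt_j^{\alpha-2}=Cc^2(J+1)A^\alpha\le Cc\lambda.$$

With $M_p=\int p$, we have the identity
$$\mathcal D=M_p\,\mathrm{KL}(p/M_p,f_0)+(M_p\log M_p-M_p+1).$$
Both terms are nonnegative. Hence $M_p\to1$ and $n\,\mathrm{KL}(p/M_p,f_0)\le Cc\,n\lambda$. For small $c$, both $f_0$ and $p/M_p$ belong to $\mathcal F(\alpha,\beta,\gamma,L)$.

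**Conclusion.** If $m=0$, these two densities have bounded sample divergence, and their endpoints differ by $c\epsilon$. If $m\ge1$, choose $M\asymp h_0^{-m}$ centres whose bumps have disjoint supports. Then $\log M\ge c_1\log n$, where $c_1>0$ does not depend on $c$. The sample divergences are at most $Cc\log n\le(\log M)/10$ for small $c$. The boundaries are at mutual distance $c(J+1)A\asymp\epsilon$. The cited bound completes the proof. ∎

### Proof of Corollary 1

Use the preceding construction with $A=n^{-1/\kappa}$ and $J=0$, taking row (c) in the critical case. Put
$$p_1=\alpha(s-\Lambda)_+^{\alpha-1}1\{x\ge0\},\qquad p_2=f_0\,(1-W)^{\alpha-1}.$$
Both have mass tending to one. After normalization, $p_1$ has a constant factor $g$ and lies in $\mathcal F(\alpha,\beta',\gamma,L)$. The normalized $p_2$ has a flat boundary and lies in $\mathcal F(\alpha,\beta,\gamma',L)$.

Since $p_1/p_2=\pi$ and $p_2\le f_0$, the same calculation bounds their divergence by $CA^\kappa=C/n$. Their boundaries are at distance $cA$, so the two-hypothesis bound applies. ∎
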